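# The Price of Determinism: A Linear Separation for Stack Algorithms on Covering Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Bar-Yehuda extended the Local-Ratio theorem in two directions: to random weight reductions, and to algorithms that end with a removal loop. We ask what the two achieve together. We work with stack algorithms that know the whole instance except for its weights. Such an algorithm has unlimited computing power, but it reaches the weights only through a priority order, and it must push every element that the order selects.

For Diamond Hitting Set on $n$ vertices, every deterministic stack algorithm has ratio $\Omega(n)$. So does every randomized one that omits the removal loop or samples in inverse proportion to weight. Yet a randomized stack algorithm with a removal loop has expected ratio at most 36. Up to a constant factor, no covering problem has a larger gap. The lower bounds extend to vertex deletion to every proper minor-closed class that contains all cacti.

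For Steiner Tree we show the opposite: the ratio 2 is optimal even for randomized stack algorithms.

**Keywords:** Local Ratio, Stack Algorithm, Lower Bound, Randomized Approximation, Diamond Hitting Set, Graph Minors, Steiner Tree.

## 1 Introduction

A local-ratio algorithm lowers weights and collects the elements whose weight reaches zero. Bar-Yehuda [2] studies two refinements of this scheme. One makes the reductions random, and explains Pitt's algorithm [9] for Vertex Cover. The other, following Bafna, Berman and Fujito [1], discards unnecessary elements at the end, and gives ratio 2 for Feedback Vertex Set and Generalized Steiner Forest. The two are never combined in [2]: its randomized algorithms discard nothing, and its generic algorithm is deterministic.

We show that the combination is far stronger than either refinement alone. The example is Diamond Hitting Set, which asks for a cactus forest where Feedback Vertex Set asks for a forest. For stack algorithms that are given the graph in advance, we prove the following. The lower bounds are stated for $n\ge24$ divisible by 12.

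| Stack algorithms | Ratio on $n$ vertices |
|---|---|
| deterministic, with removal | at least $n/6$ |
| randomized, without removal | at least $n/48$ |
| sampling as in Pitt's algorithm, with removal | at least $n/48$ |
| randomized, with removal | 36 is attained |

Taking elements in order of weight has ratio at most $n$ on any covering problem with $n$ elements, so the lower bounds have the right order.

The difficulty is that a search for a small cover may complete a large one on the way. Our algorithm prevents this by protecting one part of the large cover, chosen by a lottery. The lower bound on the optimum that it accumulates may be false on a given run, but it is valid in expectation.

### 1.1 Stack Algorithms Overview

Borodin, Cashman and Magen [3] introduced the stack model to study the limits of local-ratio and primal-dual algorithms. For covering problems they proved a logarithmic lower bound for Set Cover and a bound of $4/3$ for Steiner Tree. Kwon, Edmonds and Borodin [7] raised the latter to $2-O(1/n)$ for deterministic algorithms. We know of no earlier linear lower bound in this model for a graph covering problem, and no earlier separation of its deterministic and randomized versions. In the related priority model, Poloczek [8] gave a constant-factor separation for MAX SAT.

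In [3] the structure of the instance is revealed together with the weights. We reveal it in advance. This makes our lower bounds stronger, and our algorithm makes use of it.

Our lower bounds concern the method, and say nothing about polynomial-time approximability. Fiorini, Joret and Pietropaoli [5] gave a deterministic primal-dual 9-approximation for Diamond Hitting Set, which compares the residual weights of vertices it has not taken. Kim, Lee and Thilikos [6] handle a larger family of problems by replacing subgraphs with weighted gadgets, and devote an appendix to the need for that step. Włodarczyk [10] obtains a randomized constant ratio for every minor-closed class of bounded treewidth, by sampling vertex sets computed from the weights. Our bounds show that a deterministic algorithm needs some such additional access to the weights.

### 1.2 Definitions

As in [2], a covering problem is a triple $(X,f,\omega)$. Here $X$ is finite, $f:2^X\to\{0,1\}$ is monotone with $f(X)=1$, and $\omega$ assigns nonnegative weights. A set $C$ with $f(C)=1$ is a *cover*, and $\mathrm{OPT}(\omega)$ is the least weight of a cover. An *item* is a pair $(x,w)$. It is *true* if $\omega(x)=w$.

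A *stack algorithm* knows $(X,f)$ and has the following form.

**Algorithm Stack** $(X,f,\omega)$

> While the pushed elements are not a cover:
> - Using only the items pushed so far, choose a total order on the items of the unpushed elements.
> - Push the first true item in this order.
>
> Let $C$ be the set of pushed elements.
>
> *Removal loop:* from the last element pushed to the first, delete $x$ from $C$ if $C\setminus\{x\}$ is a cover.
>
> Return $C$.

A *randomized* stack algorithm may also use coins. It has *ratio* $r$ if $Exp[\omega(C)]\le r\cdot\mathrm{OPT}(\omega)$ for every $\omega$. When weights come from a known finite set, we view a round as a sequence of *questions* "is $\omega(x)=w$?" that ends with the first positive answer.

Up to tie-breaking, the generic algorithm of [2] is a stack algorithm whenever the direction $\delta$ of each reduction depends only on the items already collected. It orders items by residual weight divided by $\delta(x)$.

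A *proportional sampler* chooses, from the pushed items and its coins, a nonzero function $\delta\ge0$ on the unpushed elements. It then pushes $x$ with probability proportional to $\delta(x)/\omega(x)$. On positive weights, Pitt's algorithm and the Random-Greedy algorithm of [2] are of this kind.

Input graphs are simple. A *diamond* is a union of three internally disjoint paths with the same two ends. A *cactus* is a connected graph with no diamond.

### 1.3 Overview

Section 2 gives a condition on a covering problem that implies our three linear lower bounds. Section 3 verifies it for Diamond Hitting Set, and Section 4 for minor-closed classes. Section 5 presents the randomized algorithm. Section 6 treats Steiner Tree.

## 2 First Technique: Hide the Cheap Cover

For $N\ge2$, an *$N$-trap* in $(X,f)$ is a family of disjoint two-element sets $S_1,\dots,S_m$, called *pairs*, such that:

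1. Every pair is a cover.
2. Every set that meets all the pairs is a cover.
3. A cover inside $U=\bigcup_i S_i$ that includes no pair has at least $N$ elements.

Conditions 2 and 3 give $m\ge N$.

**Theorem 1:** *If $(X,f)$ has an $N$-trap, every deterministic stack algorithm has ratio at least $N/2$. This remains true if the removal loop is replaced by any choice of a cover among the pushed elements.*

**Proof:** Let $M=mN$. An adversary keeps a set of permitted items, initially $(x,M)$ for $x\in X$ and $(x,1)$ for $x\in U$. In each round it declares true the first permitted item $(x,w)$ in the algorithm's order. If $x$ is the first element pushed from a pair $\{x,x'\}$, and no cover has yet been formed, it forbids $(x',w)$.

When the run ends, give each unpushed element weight 1 if this is permitted, and weight $M$ otherwise. These weights agree with every round. Each pair touched before the last round has weights $1$ and $M$. Every other pair has an unpushed element, of weight 1. Thus $\mathrm{OPT}(\omega)\le m$, and the pushed elements of weight 1 include no pair.

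The last element $x$ pushed belongs to the output. If $\omega(x)=M$, the ratio is at least $M/m=N$.

Suppose $\omega(x)=1$. By condition 2 some pair was untouched before the last round. Both its elements have weight 1, so $\mathrm{OPT}(\omega)\le2$. The output either contains an element of weight $M$ or, by condition 3, has at least $N$ elements. □

**Theorem 2:** *Suppose $(X,f)$ has an $N$-trap, where $N\ge8$ is divisible by 4. Then the following have ratio at least $N/16$:*

*(a) every proportional sampler, whichever cover it returns from the pushed elements;*

*(b) every randomized stack algorithm that omits the removal loop.*

**Proof:** Let $M=N/4$. Choose $h_i\in S_i$ uniformly and independently for all $i$. Let $\omega_0$ be 1 on $U\setminus\{h_1,\dots,h_m\}$ and $M$ elsewhere. Obtain $\omega_i$ from $\omega_0$ by lowering the weight of $h_i$ to 1. Then $\mathrm{OPT}(\omega_0)\ge M$ and $\mathrm{OPT}(\omega_i)\le2$.

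The input is $\omega_i$ for a uniform $i\in\{1,\dots,m\}$. It suffices to show that the algorithm pays less than $M$ with probability at most $2M/m\le1/2$.

(a) Fix the coins used to choose the functions $\delta$. To pay less than $M$, the sampler must push both elements of $S_i$, and the second of them ends the run. The function $\omega_i$ does not depend on which element of $S_i$ is $h_i$. So the probability of pushing both is twice the probability of pushing both with $h_i$ last.

Fix $h_1,\dots,h_m$ and a sequence of pushes of the latter kind. Its probability is a product of factors
$$\frac{\delta(x)/\omega(x)}{\sum_y\delta(y)/\omega(y)}.$$
Along this sequence the functions $\delta$ are the same under $\omega_0$ and $\omega_i$. Passing from $\omega_0$ to $\omega_i$ decreases no denominator, and it changes only the last numerator, by a factor $M$. Hence
$$\Pr\nolimits_{\omega_i}[\text{all of }S_i\text{ is pushed, with }h_i\text{ last}]\le M\cdot\Pr\nolimits_{\omega_0}[\text{the run ends with }h_i].$$
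The events on the right are disjoint. Averaging over $i$ and the $h_j$ gives the bound $2M/m$.

(b) Fix the coins. Follow the run on $\omega_0$ until it ends or has pushed $M$ elements. By then it has pushed weight at least $M$. Given the past, the first question about a pair is answered positively with probability $1/2$. So the expected number of pairs asked about is at most $2M$. If $S_i$ is not among them, the run on $\omega_i$ begins in the same way and pays at least $M$. □

**Remark:** Some covering problems defeat all randomized stack algorithms. Let $X$ consist of $4M$ pairs, with $M\ge2$, and let a set be a cover if it includes a pair or has at least $M$ elements. Every run ends within $M$ pushes, and $\mathrm{OPT}(\omega_0)\ge M$. The proof of (b) therefore applies even with the removal loop, and gives ratio at least $|X|/32$.

## 3 The Diamond Hitting Set Problem

In Diamond Hitting Set (DHS), $X$ is the vertex set of a graph, and a cover is a set that meets every diamond.

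For $N\ge3$, take a cycle of length $N$ and replace each edge by two parallel paths of length two. This is one of the necklaces of [5], and it has $n=3N$ vertices. Let $S_i$ be the two middle vertices that replace the $i$-th edge.

Deleting a pair leaves a cactus. Deleting one vertex from each pair leaves a cycle. If we delete at most one vertex from each pair and leave some pair intact, a diamond remains. So the pairs form an $N$-trap.

**Corollary 3:** *For $n\ge24$ divisible by 12, there is an $n$-vertex graph on which every deterministic stack algorithm for DHS has ratio at least $n/6$, and the algorithms of Theorem 2 have ratio at least $n/48$.*

## 4 Deletion to a Minor-Closed Class

For a class $\mathcal G$ of graphs, a cover in *$\mathcal G$-Deletion* is a vertex set $C$ with $G-C\in\mathcal G$. We now find a necklace suited to $\mathcal G$.

The *rank* of a connected graph is $|E|-|V|+1$. A *block* is a bridge or a maximal 2-connected subgraph. Given disjoint connected graphs, each with an entry vertex and a different exit vertex, we *glue them cyclically* by identifying each exit with the next entry. The identified vertices are *joints*. A *$j$-ring* is glued in this way from at least three *pieces*, each a single edge or a 2-connected graph of rank at most $j$.

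**The Gluing Observation:** Glue cyclically at least three connected graphs of rank at most $j$. One block of the result is a $j$-ring whose joints include all the identified vertices. Every other block has rank at most $j$.

Indeed, the pieces of this ring are the blocks crossed on the way from each entry to its exit.

In a connected rooted graph, the *top* of a block is its vertex nearest to the root. The graph is a *$j$-graph* if each block either has rank at most $j$ or is a $j$-ring whose top is a joint.

**Theorem 4:** *Let $\mathcal G$ be a minor-closed class that contains all cacti but not all graphs. There is a constant $c$ such that, for every $N\ge2$, $\mathcal G$-Deletion has an $N$-trap on some graph with at most $cN$ vertices.*

**Proof:** Every $0$-graph is a cactus, and every connected graph is a $j$-graph for large $j$. So there is a least $j$ for which some $j$-graph lies outside $\mathcal G$, and $j\ge1$. Call a block *critical* if its rank exceeds $j$ and it is not a $(j-1)$-ring whose top is a joint. Choose a $j$-graph $W\notin\mathcal G$ with the fewest critical blocks.

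*The graph $W$ has a critical block.* Suppose not. In each block $B$ of rank $j$, subdivide an edge $e$ at the top. The result is 2-connected and is glued from $B-e$ and two edges. By the Gluing Observation it is a $(j-1)$-ring whose top is a joint. Thus a subdivision of $W$ is a $(j-1)$-graph and lies in $\mathcal G$, a contradiction.

*The construction.* Let $R$ be a critical block whose top $z$ is farthest from the root. It is a $j$-ring with at least one piece of rank $j$. For $v\in V(R)$, let $W_v$ be the component of $W-E(R)$ containing $v$. For $v\ne z$, no block of $W_v$ is critical.

We *split* each piece $A$ of rank $j$ as follows. Let $p$ be its entry and $u$ a neighbor of $p$ in $A$. Remove the edges of $A$ at $p$. Add a vertex $b$ adjacent to $p$ and $u$, and a vertex $a$ adjacent to $p$ and to the other former neighbors of $p$ in $A$. The split piece has rank $j$, and contracting $pa$ and $pb$ restores $A$. Since $A-p$ is connected, deleting just one of $a,b$ leaves a connected graph of rank at most $j-1$. Deleting both separates $p$ from $A-p$.

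Now open the ring at $z$, keeping each $W_v$ with $v\ne z$ attached at $v$. Glue $N$ copies of the opened ring cyclically, and attach $W_z$ at one copy of $z$. Call this graph $G$. It has $O(N)$ vertices. The pairs are the sets $\{a,b\}$ of all split pieces in all copies.

*Condition 1.* After a pair is deleted, the graph is still connected. Each block lies in $W_z$, in a copy of some $W_v$, or within a piece, where its rank is at most $j$. This is a $j$-graph with fewer critical blocks than $W$, so it lies in $\mathcal G$.

*Condition 2.* Delete one vertex from each pair. By the Gluing Observation, the pieces now form a $(j-1)$-ring whose top is a joint, together with blocks of rank at most $j-1$. Again we have a $j$-graph with fewer critical blocks than $W$.

*Condition 3.* Let $C\subseteq U$ include no pair, with $|C|<N$. Some copy of the opened ring avoids $C$, and each other copy still has a path from entry to exit. Contract the union of these paths to one vertex, and undo the splits in the intact copy. This exhibits $W$ as a minor of $G-C$, so $C$ is not a cover. □

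**Corollary 5:** *For every such class $\mathcal G$, the best ratio of a deterministic stack algorithm on graphs with at most $n$ vertices is $\Theta(n)$, and the algorithms of Theorem 2 have ratio $\Omega(n)$.*

Examples are the outerplanar graphs, the graphs of treewidth at most $t$ for fixed $t\ge2$, and the graphs embeddable in a fixed surface.

## 5 Second Technique: Hold a Lottery

We return to DHS. Shaving a graph and grouping it into chains are ideas of Fiorini, Joret and Pietropaoli [5]. We prove the versions that we need.

### 5.1 Beads and Chains

To *shave* a graph, repeat the following operations while possible:

- Delete a vertex of degree at most 1.
- Delete the degree-2 vertices of a cycle that has at most one vertex of higher degree.

A diamond is 2-connected and is not a cycle, so shaving destroys no diamond.

Let $K$ be shaved. A *bead* is a cycle with exactly two vertices of degree at least 3 in $K$, called its *ends*. Its other vertices form its *interior*, and its two paths between the ends are its *sides*.

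**Lemma 6:** *Let $Q$ be a bead of $K$, and let $x$ be a vertex outside its interior. After $K-x$ is shaved, either $Q$ is still a bead with the same ends, or none of its interior remains.*

**Proof:** Suppose an interior vertex remains. All degrees are at least 2, so its whole side remains, including both ends. An interior vertex of the other side could then first be removed only by the second operation. The cycle used would pass through both ends and delete one of them, which is impossible. So all of $Q$ remains. As the graph is shaved, both ends still have degree at least 3. □

Let $\mathcal B$ be a maximal family of edge-disjoint beads. Replace each of them by one edge between its ends. The resulting multigraph $K'$ has minimum degree at least 2. Each of its edges represents a *link*, which is a bead of $\mathcal B$ or an ordinary edge of $K$.

Cutting $K'$ at its vertices of degree at least 3 partitions the links into paths and cycles. We call these *chains* and view them as subgraphs of $K$. The *joints* of a chain are its vertices in $K'$. An open chain has two ends. In a closed chain one joint serves as both ends: the joint of degree at least 3 in $K'$, or any joint if there is none. All other vertices of a chain are *inner*, and they have no edges outside it. By the beads of a chain we mean its links from $\mathcal B$. A *traversal* of a chain goes from end to end, using all its ordinary links and one side of each bead.

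**Lemma 7:** *If $K$ is nonempty, one can find in polynomial time a nonempty family $\mathcal P$ of chains such that every cover of $K$ meets at least $|\mathcal P|/9$ of them.*

**Proof:** If there is a closed chain, take it alone. It has a bead, since $K$ is shaved, and so it contains a diamond.

If two open chains have the same ends, take these two. One of them has a bead, since otherwise their union could be added to $\mathcal B$. So their union contains a diamond.

Otherwise the chains are the edges of a simple graph of minimum degree at least 3, and we take them all. Suppose a cover meets $h$ chains. The other chains form a spanning subgraph $\Gamma$ with no diamond. Writing $d$ for degrees in $\Gamma$, we have
$$\sum_v\max(3-d(v),0)\le2h.$$

Let $v$ lie on $b_v$ bridges and $c_v$ cycles of $\Gamma$. The cycles are edge-disjoint, so $d(v)=b_v+2c_v$. Each cycle has at least three edges, and removing one edge from each leaves a forest. Hence the numbers $g(v)=b_v/2+2c_v/3-1$ have sum at most 0. Moreover,
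$$g(v)\ge\frac{d(v)}{18}-\frac49\max(3-d(v),0).$$
For $d(v)\ne3$ this follows from $g(v)\ge d(v)/3-1$. For $d(v)=3$, the number $b_v$ is odd and $g(v)\ge1/6$. Summing gives $|E(\Gamma)|\le8h$, so $|\mathcal P|\le9h$. □

A bead is *marked* by a set $C$ if exactly one vertex of its interior lies in $C$.

**Lemma 8:** *Let $C$ be a minimal cover of $K$, and let $P$ be a chain. One of the following holds.*

*(i) No bead of $P$ is marked, and $|C\cap V(P)|\le2$.*

*(ii) Every bead of $P$ is marked, and $C$ contains no joint of $P$.*

**Proof:** First, a 2-connected subgraph that contains an inner vertex of $P$, and does not lie within one link, contains a traversal. It contains a whole side of any bead in which it has an edge. If it missed a link, some inner joint would lie between a used link and an unused one. The other end of the used link would then be a cut vertex.

By minimality, each $y\in C$ has a *witness*, a diamond that meets $C$ only in $y$. If $C$ has no inner vertex of $P$, then (i) holds. Otherwise let $y\in C$ be inner. Its witness contains a traversal, so no joint other than $y$ is in $C$. If $y$ is a joint, every traversal contains $y$, so $C$ has no other inner vertex of $P$, and (i) holds.

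We may therefore assume that $C$ contains no joint and that $y$ is interior to a bead $Q$. A witness through an interior vertex contains its whole side, so each side has at most one vertex of $C$. If some bead has two, every traversal meets one of them. Then $C$ has no other vertex in $P$, and (i) holds.

In the remaining case some traversal $T$ avoids $C$. The witness of $y$ contains a cycle through $y$ other than $Q$. This cycle contains a traversal, and replacing that traversal by $T$ gives a cycle that avoids $C$. Together with an unmarked bead of $P$, it would form a diamond that avoids $C$. So (ii) holds. □

### 5.2 The Algorithm

Reducing the weights along a chain by $\epsilon$ lowers the weight of a minimal cover by at most $2\epsilon$ in case (i), but by $\epsilon$ per bead in case (ii). We record this possible overpayment as *credit* on the beads. A lottery moves all the credit of a chain to one bead, which then spends credit instead of weight. The lottery is the step used in weighted reservoir sampling [4].

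**Algorithm Lottery** $(G,\omega)$

> Let $K$ be $G$ after shaving. Set $\mathcal B=\emptyset$ and $\omega'=\omega$.
>
> While $K$ is nonempty:
>
> 1. Extend $\mathcal B$ to a maximal edge-disjoint family of beads, giving new beads credit 0. Choose $\mathcal P$ as in Lemma 7, by a fixed rule.
> 2. In each chain of $\mathcal P$ with positive total credit, draw one bead with probability proportional to its credit. Move all the chain's credit to it. This bead is *frozen* for the current iteration.
> 3. Let $\hat\delta(v)$ be the number of chains of $\mathcal P$ that contain $v$. Set $\delta=0$ on the interiors of frozen beads and $\delta=\hat\delta$ elsewhere.
> 4. Let $\epsilon$ be the least of the credits of frozen beads and the numbers $\omega'(v)/\delta(v)$ with $\delta(v)>0$.
> 5. Set $\omega'=\omega'-\epsilon\delta$. Take credit $\epsilon$ from each frozen bead. In each chain of $\mathcal P$ with at least three beads, give credit $\epsilon$ to each unfrozen bead.
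> 6. If some $v$ has $\delta(v)>0$ and $\omega'(v)=0$, push the first such vertex in a fixed order. Delete it from $K$ and shave $K$. Drop from $\mathcal B$, with their credit, the cycles that are no longer beads.
>
> Apply the removal loop to the pushed vertices and return the result $C$.

**Lemma 9:** *Lottery is a randomized stack algorithm. On each input its number of iterations is bounded, and for integer weights the bound is polynomial in the input length.*

**Proof:** The ends of a chain are never in the interior of a bead, so $\delta\ne0$ and $\epsilon\le\max_v\omega(v)$. Between two pushes $\mathcal P$ is fixed. In an iteration without a push, $\epsilon$ equals the total credit of some chain, which is positive. If that chain has at most two beads, its credit becomes 0 and stays 0 until the next push. If it has at least three, its total credit at least doubles, and this total does not decrease between pushes.

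So every run is finite. Each lottery has finitely many outcomes, so there are finitely many runs. For integer weights, only a push can enlarge the common denominator of the weights and credits, and only by a factor of at most $n$. Positive credits are therefore at least $n^{-n}$, which gives the polynomial bound.

By Lemma 7 a nonempty $K$ contains a diamond. Thus the loop stops exactly when the pushed vertices first form a cover.

The coins and the pushed items determine $K$, $\mathcal B$, the credits, and the amounts $\mathrm{paid}(v)=\omega(v)-\omega'(v)$. To obtain the next order, simulate further iterations on the assumption that nothing is pushed. In the simulation, $\epsilon$ is the least credit of a frozen bead, or $\infty$ if there is none. Rank $(v,w)$ by the first iteration in which $\delta(v)>0$ and $\mathrm{paid}(v)+\epsilon\delta(v)\ge w$. Break ties by $(w-\mathrm{paid}(v))/\delta(v)$ and then by the fixed vertex order. Items never reached come last. The first true item is the one that Lottery pushes. □

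### 5.3 The Payments

Let $Y$ be the sum of $\epsilon|\mathcal P|$ over all iterations.

**Lemma 10:** *On every run, $\omega(C)\le2Y$.*

**Proof:** Consider an iteration, and let $Z$ be the set pushed before it. The removal loop examines each $y\in C\setminus Z$ while all of $C\cup Z$ is present. So $C\setminus Z$ is a minimal cover of $G-Z$. Since $K$ and $G-Z$ have the same diamonds, $C\setminus Z=C\cap V(K)$ is a minimal cover of $K$, and Lemma 8 applies.

Let $\Psi$ be the total credit on the beads of $\mathcal B$ that are marked by the final output $C$. It is 0 at the start and at the end. We claim that each iteration satisfies
$$\epsilon\,\delta(C)-\Delta\Psi\le2\epsilon|\mathcal P|.$$

The lottery does not change $\Psi$, because the beads of a chain are all marked or all unmarked. If a bead is dropped and the pushed vertex is outside its interior, then by Lemma 6 no vertex of its interior is ever pushed. Such a bead is unmarked. If the pushed vertex is in the interior of a bead of $\mathcal B$, that bead is an unfrozen bead of a chain in $\mathcal P$. Its only credit is what it received in this iteration.

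We can now bound the contribution of each $P\in\mathcal P$ to the left side.

- In case (i), $P$ contributes at most $2\epsilon$ to $\epsilon\delta(C)$ and nothing to $\Delta\Psi$.
- In case (ii) with at most two beads, each bead contributes $\epsilon$: as weight if it is unfrozen, and as spent credit if it is frozen. No credit is dropped.
- In case (ii) with at least three beads, each unfrozen bead adds $\epsilon$ to both $\epsilon\delta(C)$ and $\Psi$. At most one bead spends credit $\epsilon$, and at most one is dropped, with credit $\epsilon$.

This proves the claim. Every vertex of $C$ had its weight reduced to zero, so summing over the iterations proves the lemma. □

Let $\mathrm{load}(v)$ be the sum of $\epsilon\hat\delta(v)$ over all iterations. On a given run it may be much larger than $\omega(v)$.

**Lemma 11:** *For every vertex $v$, $Exp[\mathrm{load}(v)]\le2\omega(v)$.*

**Proof:** Let $\mathrm{cr}(v)$ be the credit of the bead of $\mathcal B$ whose interior contains $v$, or 0 if there is none. Follow the quantity
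$$\Phi=\mathrm{load}(v)+\mathrm{cr}(v)-2\,\mathrm{paid}(v),$$
where load and paid count the iterations so far. Initially $\Phi=0$.

A lottery preserves the conditional expectation of each bead's credit, and hence of $\Phi$. No other step increases $\Phi$, whatever the value of $\epsilon$. If $v$ is interior to a frozen bead, step 5 raises its load by $\epsilon$ and lowers its credit by $\epsilon$. Otherwise load and paid both rise by $\epsilon\delta(v)$, and the credit rises by at most this amount. Adding or dropping a bead does not increase $\mathrm{cr}(v)$.

The number of iterations is bounded, so $Exp[\Phi]\le0$ at the end. Finally, $\mathrm{cr}(v)\ge0$ and $\mathrm{paid}(v)\le\omega(v)$. □

**Theorem 12:** *Lottery is a randomized stack algorithm for DHS with ratio at most 36.*

**Proof:** Let $C^*$ be an optimum cover. In every iteration $C^*\cap V(K)$ is a cover of $K$, so $|\mathcal P|\le9\hat\delta(C^*)$ by Lemma 7. Therefore
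$$
\begin{aligned}
Exp[\omega(C)]&\le2\cdot Exp[Y]&&\text{[Lemma 10]}\\
&\le18\sum_{v\in C^*}Exp[\mathrm{load}(v)]&&\text{[Lemma 7]}\\
&\le36\cdot\mathrm{OPT}(\omega)&&\text{[Lemma 11].}
\end{aligned}
$$
□

## 6 The Steiner Tree Problem

In Steiner Tree, $X$ is the edge set of a graph, and a cover connects a given set of terminals. The algorithm in Section 8 of [2] has ratio 2, and no deterministic stack algorithm has a smaller constant ratio [7]. Here coins do not help.

**Theorem 13:** *For every constant $r<2$, no randomized stack algorithm for Steiner Tree has ratio $r$. This holds even for complete bipartite graphs in which the terminals form one side and all weights are 1 or 2.*

**Proof:** Fix an integer $d\ge2$ and let $k\to\infty$. Take $k$ terminals and $s=\lceil k^{3/2}\rceil$ nonterminals. Independently, each edge is *light* (weight 1) with probability $p=1/(dk)$, and has weight 2 otherwise.

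*The optimum.* Examine the nonterminals in turn, keeping a set $T$ with one terminal from each component built so far. While $|T|>k/d$, if the current vertex has at least $d$ light edges into $T$, buy $d$ of them. This pays $d$ and lowers $|T|$ by $d-1$.

For large $k$, each vertex succeeds with conditional probability at least a constant $c_d>0$. So the expected number of vertices needed is at most $k/c_d$. By Markov's inequality, with probability $1-o(1)$ the process stops with a nonterminal unused. Join that vertex to all of $T$. Since always $\mathrm{OPT}(\omega)\le2k$,
$$Exp[\mathrm{OPT}(\omega)]\le\Big(\frac d{d-1}+\frac2d+o(1)\Big)k.$$

*The algorithm.* Fix its coins. Let $F$ be the forest of pushed edges that closed no cycle when pushed. The removal loop discards every other edge, so the output $C$ is a tree in $F$.

Let a nonterminal $v$ of this tree have $j_v$ edges in $C$, of which $l_v$ are light. Then $\sum_v(j_v-1)=k-1$, and
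$$\omega(C)=\sum_v(2j_v-l_v)=2(k-1)-\sum_v(l_v-2).$$
Call a nonterminal *busy* once it has two edges in $F$. Let $R$ count the light edges that entered $F$ at a vertex that was already busy. Then $\omega(C)\ge2(k-1)-R$.

When an edge is first asked about, it is light with conditional probability $p$. We split the edges counted by $R$ according to the time of this question.

- *The nonterminal end was already busy.* As $F$ is a forest, fewer than $k$ vertices become busy. So there are at most $k^2$ such first questions, and they reveal at most $pk^2=k/d$ light edges in expectation.
- *It was not yet busy.* Then the edge was not pushed at that time, so the question was "is the weight 2?". Its ends lay in different components of $F$, since it entered $F$ later. Let $q$ be the expected number of first questions of this form about edges between components. Each adds an edge to $F$ with probability $1-p$, so $(1-p)q\le s+k$. They reveal $pq=O(\sqrt k)$ light edges in expectation.

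Hence $Exp[\omega(C)]\ge(2-1/d-o(1))k$. Average over the coins and compare with the bound on the optimum. For large $d$, and then large $k$, the quotient exceeds $r$. □

**Remarks:**

- Steiner Tree is a special case of Generalized Steiner Forest. So the ratio 2 obtained for that problem in [2] is optimal among randomized stack algorithms.
- We do not know whether Theorem 12 extends, with some constant ratio, to every minor-closed class of bounded treewidth. By Corollary 5, for a class that contains the cacti, a stack algorithm achieving this would need both coins and the removal loop.
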